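# A Short Proof for Adaptive Estimation of Pairwise Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a simple, connected, non-bipartite graph and two nodes $s,t$, the algorithms AMC and GEER of Yang and Tang estimate the effective resistance $r(s,t)$ within additive error $\epsilon$ with probability at least $1-\delta$. They sample random walks in batches and stop once the observed variance is small. The existing proof expands the walk in eigenvectors and leaves the early stop to the empirical Bernstein inequality, whose own proof has to estimate the true variance.

This paper gives a short, self-contained proof of the same guarantee with the same constants. The truncation error is the last term of a telescoping sum. The early stop follows from Markov's inequality for one product of linear factors, with no estimate of the true variance. The argument also validates a more permissive stopping test. For fixed spectral gap, failure probability and number of batches, we recover the running time $O\big(\frac{1}{\epsilon^2d^2}\log^3\frac1{\epsilon d}\big)$, where $d$ is the smaller degree of $s,t$ and $\epsilon d\le 1/2$. For GEER, this time bound requires its cost test to precede each matrix-vector multiplication.

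## 1 Introduction

Given an undirected graph $G$ whose edges are unit resistors, the *effective resistance* (ER) $r(s,t)$ is the voltage needed to drive a unit current from $s$ to $t$. It measures how well two nodes are connected, and it supplies the sampling probabilities in spectral sparsification [13]. On a large graph, one would like to estimate it by inspecting only the surroundings of $s$ and $t$.

Andoni et al. [1] did this on regular expanders, and Peng et al. [12] extended the approach to general graphs with a spectral gap. Yang and Tang [16] then introduced AMC, which shortens the random walks according to the degrees of $s,t$ and stops sampling adaptively. Their second algorithm, GEER, computes the first few steps exactly before calling AMC. Their main theorem [16, Theorem 3.4, with the walk length of Theorem 3.1] states that the adaptive estimate is accurate with probability at least $1-\delta$.

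With a fixed number of walks, Hoeffding's inequality would settle the sampling error. The difficulty is the early stop: a batch may miss rare, large samples, and so report both a wrong mean and a small variance. The proof in [16] excludes this by citing the empirical Bernstein inequality [2], as does the later work [4]. We show that the theorem needs much less.

**Table 1: Ingredients of the proofs**

| Step | Yang and Tang [16] | This paper |
|---|---|---|
| Truncation | Infinite series from [12] and an entrywise eigenvector expansion | One finite telescoping sum |
| Early stop | Empirical Bernstein inequality | Markov's inequality for one product |
| Last batch | Hoeffding's inequality | The same, with its proof included |

**Contributions.** The main simplification is Lemma 3.2. Since AMC compares its error bar with a threshold known in advance, one product with one fixed parameter detects a misleading batch. For simple, connected, non-bipartite graphs, we obtain the following.

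- We prove the accuracy of AMC and GEER for all admissible inputs, with the original walk length, sample sizes and stopping test. We use only Markov's inequality, calculus and basic spectral facts about random walks.
- We show that the guarantee also holds under a weaker stopping test with no square root.
- We recover the time bound of [16], under the conditions stated in Sections 3.3 and 4.

Section 2 fixes notation and reviews the existing proofs. Sections 3 and 4 treat AMC and GEER. Section 5 discusses related work, and Section 6 concludes. The proofs of the lemmas and theorems are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Throughout, $G=(V,E)$ is a simple, unweighted, undirected, connected and non-bipartite graph on $n$ nodes. We write $d(v)$ for the degree of $v$, and $\mathbf A$ and $\mathbf D$ for the adjacency and degree matrices. Let $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf P=\mathbf D^{-1}\mathbf A$, and let $p_i(u,v)=\mathbf P^i(u,v)$.

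The unit vector at $v$ is $\mathbf e_v$. The two largest entries of a vector $\mathbf x$, counted with multiplicity, are $\max_1(\mathbf x)$ and $\max_2(\mathbf x)$. Logarithms are natural.

All norms and orthogonality refer to the inner product
$$\langle \mathbf x,\mathbf y\rangle=\sum_{v\in V}d(v)\,\mathbf x(v)\,\mathbf y(v).$$
The matrix $\mathbf P$ is self-adjoint, because $\langle\mathbf x,\mathbf P\mathbf y\rangle=\mathbf x^\top\mathbf A\mathbf y$, and it fixes the all-ones vector $\mathbf 1$. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. Then $\mathbf P$ preserves $\mathbf 1^\perp$ and has operator norm $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$ there. Our assumptions on $G$ give $0<\lambda<1$. As in [16], $\lambda$ is known to the algorithms.

For a query pair $s,t$, put
$$\mathbf g=\frac{\mathbf e_s}{d(s)}-\frac{\mathbf e_t}{d(t)},\qquad w=\frac1{d(s)}+\frac1{d(t)},\qquad d=\min\{d(s),d(t)\}.$$
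For every vector $\mathbf x$, we have
$$\langle\mathbf g,\mathbf x\rangle=\mathbf x(s)-\mathbf x(t).\tag{1}$$

### 2.2 Problem Definition

**Definition 2.1.** The ER of $s,t$ is $r(s,t)=(\mathbf e_s-\mathbf e_t)^\top\mathbf L^\dagger(\mathbf e_s-\mathbf e_t)$, where $\mathbf L^\dagger$ is the pseudo-inverse of $\mathbf L$. An *$\epsilon$-approximate query* asks for a number within $\epsilon$ of $r(s,t)$.

For an integer $k\ge0$, the truncated ER is
$$r_k(s,t)=\sum_{i=0}^{k}\left(\frac{p_i(s,s)}{d(s)}+\frac{p_i(t,t)}{d(t)}-\frac{p_i(s,t)}{d(t)}-\frac{p_i(t,s)}{d(s)}\right)=\sum_{i=0}^k\langle\mathbf g,\mathbf P^i\mathbf g\rangle,\tag{2}$$
where the second equality uses (1). In particular, $r_0(s,t)=\mathbb 1_{s\ne t}\cdot w$.

### 2.3 Existing Proofs

**Truncation.** Yang and Tang start from the infinite series for $r(s,t)$ in [12, Lemma 4.3] and expand each transition probability in eigenvectors. A shorter route is implicit in [12, Claim 4.4]: retain the weighted norm of $\mathbf e_s-\mathbf e_t$ instead of bounding it by a constant. Kwok et al. [8] likewise bound the tail through an operator norm, for lazy walks. Our Theorem 3.1 is a finite form of this standard argument, which makes the infinite series unnecessary.

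**Sampling.** A batch of sufficient size is handled by the following classical bound.

**Lemma 2.2 (Hoeffding [7]).** *Let $Z$ be the average of $\eta$ i.i.d. variables with mean $q$ and values in an interval of length $\psi>0$. For $a>0$,*
$$\mathbb P[\,|Z-q|>a\,]\le2\exp(-2\eta a^2/\psi^2).$$

This suffices for non-adaptive estimators, such as the one in [8], but it does not justify stopping early. The empirical Bernstein inequality [2] does. Its proof applies Bernstein-type bounds to the samples and to their squared deviations, and then eliminates the true variance by solving a quadratic inequality. The version of Maurer and Pontil [9] also needs a separate concentration bound for the variance. Lemma 3.2 below avoids all of these steps.

## 3 The Adaptive Monte Carlo Approach

We first bound the truncation error (Section 3.1), then treat the early stop (Section 3.2), and finally combine the two (Section 3.3).

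### 3.1 Bounding the Maximum Length $\ell$

We use the walk length of [16], with a negative value replaced by zero:
$$\ell=\max\left\{0,\ \left\lceil\log\!\Big(\frac{2w}{\epsilon(1-\lambda)}\Big)\Big/\log\!\Big(\frac1\lambda\Big)-1\right\rceil\right\}.\tag{3}$$

**Theorem 3.1.** *For all $s,t\in V$ and all integers $k\ge0$,*
$$|r(s,t)-r_k(s,t)|\le\frac{\lambda^{k+1}}{1-\lambda}\,w.$$
*In particular, $|r(s,t)-r_\ell(s,t)|\le\epsilon/2$.*

### 3.2 Stopping Adaptively

#### 3.2.1 High-level Idea

Suppose that $Z_1,\dots,Z_\eta$ are independent with mean $q$, and let $Z$ be their average. For fixed $\theta$, the product $\prod_k(1+\theta(Z_k-q))$ has expectation $1$. If its factors are non-negative, it is therefore rarely large.

Now suppose that $Z$ exceeds $q$ by more than the target error $a$. Replacing the unknown $q$ by $Z-a$ only decreases the factors, and the new product depends on the observed data alone. A second-order bound on its logarithm involves the sample variance, and shows that the product is large whenever the stopping test passes.

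**Lemma 3.2.** *Let $Z_1,\dots,Z_\eta$ be i.i.d. with mean $q$ and values in an interval of length $\psi>0$. Let $Z=\frac1\eta\sum_kZ_k$ and $\hat\sigma^2=\frac1\eta\sum_k(Z_k-Z)^2$. For all fixed $a,\gamma>0$,*
$$\mathbb P\big[\,Z-q>a\ \text{ and }\ 2\gamma(\hat\sigma^2+a\psi)\le\eta a^2\,\big]\le e^{-\gamma}.$$

Unlike the empirical Bernstein inequality, the lemma gives no data-dependent error bar. It concerns a single error $a$ chosen beforehand, which is all that AMC uses.

#### 3.2.2 Algorithm

We restate AMC from [16]. It receives two non-negative vectors $\mathbf s,\mathbf t$, an integer walk length $\ell_f\ge0$, and parameters $\epsilon>0$, $\delta\in(0,1)$ and an integer $\tau\ge1$. Define
$$\mathbf y=\frac{\mathbf s}{d(s)}-\frac{\mathbf t}{d(t)},\qquad B(\mathbf x)=\Big\lceil\frac{\ell_f}2\Big\rceil\max\nolimits_1(\mathbf x)+\Big\lfloor\frac{\ell_f}2\Big\rfloor\max\nolimits_2(\mathbf x),$$
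$$\psi=\frac{2B(\mathbf s)}{d(s)}+\frac{2B(\mathbf t)}{d(t)},\qquad\eta^*=\frac{2\psi^2\log(2\tau/\delta)}{\epsilon^2}.$$
One *sample* is obtained by running random walks $s,S_1,\dots,S_{\ell_f}$ and $t,T_1,\dots,T_{\ell_f}$ and computing $\sum_{i=1}^{\ell_f}\big(\mathbf y(S_i)-\mathbf y(T_i)\big)$.

> **Algorithm 1: AMC**
>
> If $\psi=0$, return $r_f(s,t)=0$. Otherwise, for $j=1,\dots,\tau$:
>
> 1. Draw $\eta=2^{j-1}\lceil\eta^*/2^{\tau-1}\rceil$ independent samples $Z_1,\dots,Z_\eta$.
> 2. Compute their average $Z$ and their sample variance $\hat\sigma^2$, as in Lemma 3.2.
> 3. Return $r_f(s,t)=Z$ if $j=\tau$ or if
> $$\sqrt{\frac{2\hat\sigma^2\log(3\tau/\delta)}{\eta}}+\frac{3\psi\log(3\tau/\delta)}{\eta}\le\frac\epsilon2.\tag{4}$$

### 3.3 Analysis

#### 3.3.1 Correctness

The quantity that AMC estimates is
$$q(s,t)=\sum_{i=1}^{\ell_f}\sum_{v\in V}\big(p_i(s,v)-p_i(t,v)\big)\mathbf y(v)=\sum_{i=1}^{\ell_f}\langle\mathbf g,\mathbf P^i\mathbf y\rangle.$$

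**Theorem 3.3.** *Let $G$ be as in Section 2.1, and let $s,t\in V$.*

*(i) For all inputs as in Section 3.2.2, Algorithm 1 satisfies $|r_f(s,t)-q(s,t)|\le\epsilon/2$ with probability at least $1-\delta$.*

*(ii) Fix an integer $0\le\ell_b\le\ell$, and take $\mathbf s=\mathbf P^{\ell_b}\mathbf e_s$, $\mathbf t=\mathbf P^{\ell_b}\mathbf e_t$ and $\ell_f=\ell-\ell_b$. With probability at least $1-\delta$,*
$$|r_f(s,t)+r_{\ell_b}(s,t)-r(s,t)|\le\epsilon.$$

*Both statements remain true if (4) is replaced by the weaker test*
$$\eta\epsilon^2\ge(8\hat\sigma^2+4\epsilon\psi)\log(2\tau/\delta).\tag{5}$$

Since $r_0(s,t)=\mathbb 1_{s\ne t}\cdot w$, part (i) and the case $\ell_b=0$ of part (ii) together are exactly Theorem 3.4 of [16].

#### 3.3.2 Complexity

We count degree queries, random-walk steps, arithmetic operations and accesses to a sparse vector as constant time. The $\tau$ batches contain
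$$h=(2^\tau-1)\lceil\eta^*/2^{\tau-1}\rceil\le2\eta^*+2^\tau$$
samples in total. In Theorem 3.3(ii), the entries of $\mathbf s,\mathbf t$ are probabilities, so $\psi\le2\ell w\le4\ell/d$. Hence
$$h\le H:=\frac{64\,\ell^2\log(2\tau/\delta)}{\epsilon^2d^2}+2^\tau.\tag{6}$$
With $\ell_b=0$, AMC therefore answers a query in time $O(1+\ell H)$.

As in [16], now treat $\tau$ and $\delta$ as constants and $\lambda$ as bounded away from $1$. Then (3) gives $\ell=O\big(\log(2+\frac1{\epsilon d})\big)$. For $\epsilon d\le1/2$ the time is
$$O\Big(\frac1{\epsilon^2d^2}\log^3\frac1{\epsilon d}\Big),\tag{7}$$
and for larger $\epsilon d$ it is $O(1)$.

## 4 The Greedy Approach

GEER [16] chooses the value of $\ell_b$ in Theorem 3.3(ii). Let $\mathrm{vol}(\mathbf x)$ be the sum of the degrees over the support of $\mathbf x$.

> **Algorithm 2: GEER**
>
> 1. Set $\ell_b=0$, $\mathbf s=\mathbf e_s$, $\mathbf t=\mathbf e_t$ and $r_b=r_0(s,t)$.
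> 2. While $\ell_b<\ell$ and $\mathrm{vol}(\mathbf s)+\mathrm{vol}(\mathbf t)\le h$, where $h$ is evaluated at the current $\mathbf s,\mathbf t$ and $\ell_f=\ell-\ell_b$:
>    - replace $\mathbf s,\mathbf t$ by $\mathbf P\mathbf s,\mathbf P\mathbf t$, and increase $\ell_b$ by one;
>    - add $\langle\mathbf g,\ \mathbf s/d(s)-\mathbf t/d(t)\rangle$ to $r_b$.
> 3. Run AMC on $\mathbf s,\mathbf t$ with $\ell_f=\ell-\ell_b$, and return $r_b+r_f(s,t)$.

**Correctness.** The final $\ell_b$ is deterministic, and $r_b=r_{\ell_b}(s,t)$ by (2). So Theorem 3.3(ii) shows that the output is within $\epsilon$ of $r(s,t)$ with probability at least $1-\delta$.

**Complexity.** A round scans the neighbors of the two supports, at cost $O(\mathrm{vol}(\mathbf s)+\mathrm{vol}(\mathbf t))$. This also pays for finding the volumes and the two largest entries of the new vectors. By the loop condition and (6), each of the at most $\ell$ rounds costs $O(H)$. The total time is again $O(1+\ell H)$, which gives (7) under the same conditions.

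**Remark.** The pseudo-code in [16] performs its first multiplication before testing the loop condition. For $\ell\ge1$, Theorem 3.3(ii) covers that version equally, but its first round adds $O(d(s)+d(t))$ to the time bound.

## 5 Additional Related Work

### 5.1 Effective Resistance

Later algorithms combine local push with random walks and are faster than AMC and GEER in many parameter ranges [4, 8, 17]. Cui et al. [5] determine the query complexity of the problem up to logarithmic factors. We claim no improvement in asymptotic running time.

### 5.2 Concentration and Stopping Rules

The closest result to Lemma 3.2 that we know is that of Fan et al. [6, Corollary 2.3]. They bound the probability that a martingale is large while the sum of its squared increments is small, using a quadratic lower bound on $\log(1+x)$. We borrow this device. Their squares are centered at the true mean, so here they would sum to $\eta(\hat\sigma^2+(Z-q)^2)$, which the stopping test does not control. Our proof recenters at $Z-a$ before taking logarithms.

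The product in Lemma 3.2 is the wealth of a constant bet. Such products, and their monotonicity in the candidate mean, are standard in testing by betting; see Waudby-Smith and Ramdas [15] and Voráček and Orabona [14]. Orabona and Jun [11] derive empirical Bernstein bounds from them through the regret of a portfolio algorithm. A fixed target error lets us use a single bet instead. Stopping by empirical Bernstein bounds goes back to Mnih et al. [10], and Chen [3] studies stopping rules for a prescribed margin of error.

## 6 Conclusion

On simple, connected, non-bipartite graphs, the accuracy of AMC and GEER follows from a telescoping sum, Hoeffding's inequality and one product bound. The product bound replaces the empirical Bernstein inequality without weakening any constant in the algorithms, and it permits the simpler stopping test (5).

## A Proofs

### A.1 Proof of Theorem 3.1

As $G$ is connected, $\mathbf e_s-\mathbf e_t$ lies in the range of $\mathbf L$. Let $\boldsymbol\phi$ be $\mathbf L^\dagger(\mathbf e_s-\mathbf e_t)$, shifted by a constant so that $\boldsymbol\phi\perp\mathbf 1$. Then
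$$\boldsymbol\phi-\mathbf P\boldsymbol\phi=\mathbf D^{-1}\mathbf L\boldsymbol\phi=\mathbf g,\qquad r(s,t)=\boldsymbol\phi(s)-\boldsymbol\phi(t)=\langle\mathbf g,\boldsymbol\phi\rangle.$$
The sum $\sum_{i=0}^k\mathbf P^i\mathbf g$ telescopes to $\boldsymbol\phi-\mathbf P^{k+1}\boldsymbol\phi$. By (2),
$$|r(s,t)-r_k(s,t)|=|\langle\mathbf g,\mathbf P^{k+1}\boldsymbol\phi\rangle|\le\lambda^{k+1}\|\mathbf g\|\,\|\boldsymbol\phi\|.$$
Since $\|\boldsymbol\phi\|\le\|\mathbf g\|+\lambda\|\boldsymbol\phi\|$ and $\|\mathbf g\|^2=\mathbf g(s)-\mathbf g(t)\le w$, the right side is at most $\lambda^{k+1}w/(1-\lambda)$. By (3), this is at most $\epsilon/2$ for $k=\ell$. ∎

### A.2 Proof of Lemma 3.2

Put $\theta=2\gamma/(\eta a)$. The event in question is
$$Z-q>a\quad\text{and}\quad\theta\hat\sigma^2\le a(1-\theta\psi).$$
It is empty unless $a<\psi$ and $\theta\psi\le1$, so assume both. Then $c=1-\theta\psi+\theta a$ lies in $(0,1)$, and
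$$W=\prod_{k=1}^\eta\big(1+\theta(Z_k-q)\big)$$
has non-negative factors and expectation $1$. By Markov's inequality, it suffices to show that $\log W\ge\gamma$ on the event.

Let $x_k=\theta(Z_k-Z+a)$. On the event, $1+\theta(Z_k-q)\ge1+x_k\ge c$, and
$$\sum_kx_k=\eta\theta a=2\gamma,\qquad\sum_kx_k^2=\eta\theta\,(\theta\hat\sigma^2+\theta a^2)\le\eta\theta a\,c=2\gamma c.$$
Whenever $1+x\ge c$, we have $1+u\ge c$ for all $u$ between $0$ and $x$, so
$$x-\log(1+x)=\int_0^x\frac{u}{1+u}\,du\le\frac{x^2}{2c}.$$
Therefore
$$\log W\ge\sum_kx_k-\frac1{2c}\sum_kx_k^2\ge2\gamma-\gamma=\gamma.\qquad∎$$

### A.3 Proof of Theorem 3.3

*The samples.* Consecutive nodes of a walk are distinct. Grouping $\ell_f$ visited nodes into consecutive pairs, with at most one left over, shows that a non-negative vector $\mathbf x$ sums to at most $B(\mathbf x)$ along them.

So the sum of $\mathbf y$ along either walk lies in $[-B(\mathbf t)/d(t),\,B(\mathbf s)/d(s)]$, an interval of length $\psi/2$. Hence $|Z_k|\le\psi/2$. Also $\mathbb E[Z_k]=q(s,t)$ by the definition of $p_i$. If $\psi=0$, then $q(s,t)=0$ and (i) is immediate. Assume $\psi>0$.

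*The test.* Put $a=\epsilon/2$ and $\gamma=\log(2\tau/\delta)$, and write (4) as $\alpha+\beta\le a$, where $\alpha$ is the square root. If (4) holds, then $\alpha\le a$, and so
$$\frac{2\gamma(\hat\sigma^2+a\psi)}\eta\le\alpha^2+a\beta\le a(\alpha+\beta)\le a^2.$$
Thus (4) implies $2\gamma(\hat\sigma^2+a\psi)\le\eta a^2$, which is (5).

*Part (i).* Draw all $\tau$ batches in advance, and call a batch *wrong* if $|Z-q(s,t)|>a$. Under either test, a wrong output requires one of the following $\tau$ events.

- A given batch $j<\tau$ is wrong and satisfies (5). By Lemma 3.2, applied to the $Z_k$ and to the $-Z_k$, this has probability at most $2e^{-\gamma}$.
- The last batch is wrong. Its size is at least $\eta^*=\gamma\psi^2/(2a^2)$, so by Lemma 2.2 this also has probability at most $2e^{-\gamma}$.

These probabilities sum to at most $2\tau e^{-\gamma}=\delta$.

*Part (ii).* Here $\mathbf y=\mathbf P^{\ell_b}\mathbf g$, so (2) gives $q(s,t)=r_\ell(s,t)-r_{\ell_b}(s,t)$. Add the errors in part (i) and Theorem 3.1. ∎

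### A.4 Proof of Lemma 2.2

We include the textbook argument for completeness. Let $Z_1$ be one of the variables, and let $\Lambda(\theta)=\log\mathbb E\,e^{\theta(Z_1-q)}$, so that $\Lambda(0)=\Lambda'(0)=0$. The second derivative $\Lambda''(\theta)$ is the variance of $Z_1$ under its law reweighted by $e^{\theta Z_1}$, and is therefore at most $\psi^2/4$. Hence $\Lambda(\theta)\le\theta^2\psi^2/8$.

For $\theta>0$, Markov's inequality gives $\mathbb P[Z-q>a]\le\exp(\eta\theta^2\psi^2/8-\eta\theta a)$. Take $\theta=4a/\psi^2$, and repeat with the variables negated. ∎
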